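\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A local limit theorem for the permutation distribution of\\ generalized correlation coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the individual probabilities in the permutation distribution of $\sum a_{ij}b_{ij}$ when the two arrays are dense graphs and one of them is far from having finitely many vertex types. The largest atom has the order of the reciprocal of the standard deviation. Under Daniels' conditions the probabilities follow the normal density times a positive periodic factor. We identify this factor and give a necessary and sufficient condition for it to be absent. For real arrays the same description holds on short intervals.
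\end{abstract}

\section{Introduction}

Many nonparametric tests compare two arrays of pairwise scores, computed on the same $N$ subjects, through the generalized correlation coefficient $\sum a_{ij}b_{ij}$ of \citet{daniels}. Here are three examples.
\begin{enumerate}
\item Two-sample edge counts \citep{fr79}: $(a_{ij})$ is a similarity graph, and $(b_{ij})$ is a complete bipartite graph or a clique, according as edges are counted between the samples or within one sample.
\item Tests of association \citep{knox,fr83}: both arrays are proximity graphs, and the statistic counts their common edges.
\item The test of \citet{mantel} and the kernel test of \citet{gretton}: the scores are real numbers.
\end{enumerate}
These tests are calibrated by the law of
\[
\Gamma=\sum_{i,j}a_{ij}b_{\Pi(i)\Pi(j)},
\]
where $\Pi$ is a uniform random permutation of $\{1,\dots,N\}$. Daniels proved a central limit theorem for antisymmetric arrays. Its symmetric counterpart is as follows.

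\begin{theorem}[\citealp{zhuchen}]\label{thm:zc}
Suppose that both arrays are symmetric and sum to zero, and that
\begin{equation}\label{eq:daniels}
\sum_{i,j,k}a_{ij}a_{ik}\asymp N^3\max a_{ij}^2,\qquad \sum_{i,j,k}b_{ij}b_{ik}\asymp N^3\max b_{ij}^2 .
\end{equation}
Then $\Gamma$ is asymptotically normal.
\end{theorem}

Other limit theorems are given by \citet{be} and \citet{pham}, error bounds by \citet{zhao} and \citet{bc}, and moderate deviations by \citet{liu}. All of these describe the distribution function. For two graphs whose centered arrays satisfy \eqref{eq:daniels}, the standard deviation has order $N^{3/2}$ and the Berry--Esseen bound has order $N^{-1/2}$, so intervals shorter than $N$ are not resolved. One does not learn which values $\Gamma$ takes. Nor does one learn the order of the probability of a tie, which governs how far the size of the permutation test falls below its nominal level.

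Bounds on atoms are known for linear permutation statistics \citep{do,berger,hunter}. For $\Gamma$, the quadratic Littlewood--Offord theorem of \citet{ks} gives at best $N^{-1/2}$. The closest earlier result is the following one, which was the main step in the proof of the Erd\H{o}s--McKay conjecture.

\begin{theorem}[\citealp{ksss}]\label{thm:ksss}
Fix $C,M>0$ and $0<p<1$. Let $G$ be a graph on $N$ vertices with no clique or independent set of size $C\log_2N$. Keep each vertex independently with probability $p$, and let $Y$ be the number of edges that remain. Then $\max_x\pr(Y=x)=O(N^{-3/2})$, and for large $N$ we have $\pr(Y=x)\asymp N^{-3/2}$ at all integers $x$ with $|x-\ep Y|\le MN^{3/2}$.
\end{theorem}

This is the binomial analogue of the case where $(b_{ij})$ is a clique. Its hypothesis excludes dense proximity graphs in fixed dimension, which contain very large cliques, and it gives the probabilities only up to constant factors. Its authors also observed that additive structure in the degrees can make the normal local limit theorem fail.

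In this paper we find the probabilities themselves, up to an error $o(1/\sigma)$, where $\sigma$ is the standard deviation. The clique is replaced by a general dense graph, and the Ramsey condition by the much weaker requirement of being far from graphs with boundedly many vertex types. To our knowledge the asymptotic formula is new even for a Ramsey graph and a clique. Sparse graphs are not treated.

Several tools are borrowed. Random switches are used as in \citet{kst}, and the use of robustly high rank follows \citet{ksss}. The symmetrization in Lemma~\ref{lem:height} and the idea of bounding a product of two values of a characteristic function come from \citet{bg96,bg99}. Lemma~\ref{lem:linear} is a version of a standard device for $U$-statistics \citep{bgz}, and Lemma~\ref{lem:ibp} uses Stein's method for characteristic functions. The main new step is Lemma~\ref{lem:width}, a product inequality that retains the linear term. It shows that every peak of the characteristic function, including those at rational frequencies, has width of order $1/\sigma$. A peak can then be discarded as soon as its height tends to zero, however slowly.

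\section{Main theorems}

Except in Theorem~\ref{thm:real}, $A=(a_{ij})$ and $B=(b_{ij})$ are the adjacency matrices of graphs $G$ and $H$. We study
\[
X=\sum_{i<j}a_{ij}b_{\Pi(i)\Pi(j)}+\sum_i\ell_{i\Pi(i)},\qquad \ell_{ik}\in\Z,\quad|\ell_{ik}|\le N,
\]
with mean $\mu$ and variance $\sigma^2$. The case $\ell=0$ is $\Gamma/2$. The extra term arises when part of $\Pi$ is fixed.

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix. A matrix is \emph{centered} if its row and column sums vanish, and \emph{centering} is the orthogonal projection onto such matrices. For $i\ne j$ write
\[
a_{ij}=\bar a+u_i+u_j+a^*_{ij},\qquad \bar a=\frac{\sum_{i,j}a_{ij}}{N(N-1)},\qquad u_i=\frac{\sum_ja_{ij}-(N-1)\bar a}{N-2},
\]
and put $a^*_{ii}=0$, so that $A^*$ is centered. Define $v_k$ and $B^*$ from $B$ in the same way. For graphs, by \eqref{eq:daniels} we mean $\|u\|^2\asymp\|v\|^2\asymp N$. Let $g$ be the centering of $(1-2/N)uv^\top+\ell/N$; its entries are bounded. The classical decomposition into uncorrelated parts \citep{be} reads
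\[
X=\mu+N(S+Q),\qquad S=\sum_ig_{i\Pi(i)},\qquad Q=\frac1N\sum_{i<j}a^*_{ij}b^*_{\Pi(i)\Pi(j)},
\]
where
\[
s^2:=\ep S^2=\frac{\|g\|^2}{N-1},\qquad \ep Q^2=\frac{\|A^*\|^2\|B^*\|^2}{2N^3(N-3)}=O(1).
\]
Thus $\sigma^2=N^2(s^2+O(1))$.

A graph is a \emph{$K$-step graph} if its vertices fall into at most $K$ classes and the adjacency of two distinct vertices depends only on their classes. A graph is \emph{$\varepsilon$-far} from a family if at least $\varepsilon N^2$ edges must be added or deleted to reach a member of the family.

\begin{theorem}\label{thm:atom}
There is an absolute constant $K$ with the following property. If $G$ is $\varepsilon$-far from the $K$-step graphs, and $H$ is $\varepsilon$-far from the empty and complete graphs, then
\[
\max_x\pr(X=x)\le C_\varepsilon/\sigma .
\]
\end{theorem}

This order is optimal by Chebyshev's inequality. Since the roles of $G$ and $H$ can be exchanged, Theorem~\ref{thm:atom} is also an inverse theorem. If both edge densities stay away from $0$ and $1$ and $\sigma\max_x\pr(X=x)\to\infty$, then both graphs are within $o(N^2)$ edges of $K$-step graphs.

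For the local limit theorem we let $N\to\infty$ and use two conditions.
\begin{itemize}
\item[(C1)] For every $K$ there is $\varepsilon_K>0$ such that, for large $N$, $G$ is $\varepsilon_K$-far from the $K$-step graphs.
\item[(C2)] For some $\varepsilon>0$, $H$ is $\varepsilon$-far from the complete bipartite graphs and their complements. One side of the bipartition may be empty.
\end{itemize}
The additive structure of $S$ is measured by
\[
D(T)=N^{-3}\sum_{i,i',k,k'}\sin^2\{T(g_{ik}-g_{ik'}-g_{i'k}+g_{i'k'})/2\}.
\]
Let $\cM$ be the symmetric operator $w\mapsto N^{-2}A^*wB^*$ on $N\times N$ matrices. Its eigenvalues are the products of those of $A^*/N$ and $B^*/N$. For a centered matrix $w$ put
\begin{align*}
\Psi(w,T)&=\det(1-\ii T\cM)^{-1/2}\exp\Big\{-\frac1{2N}\big\langle w,[(1-\ii T\cM)^{-1}-1]w\big\rangle\Big\},\\
F(w,T)&=\Psi(w,T)\;\ep\exp\Big(\ii\sum_iw_{i\Pi(i)}\Big).
\end{align*}
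The root is taken eigenvalue by eigenvalue on the principal branch, and $\langle\cdot,\cdot\rangle$ is bilinear. The only expectation in $F$ is that of a linear permutation statistic. Let $\phi$ be the standard normal density.

\begin{theorem}\label{thm:llt}
Assume (C1) and (C2). Every subsequence has a further subsequence along which one of the following holds, uniformly in $x\in\Z$, with $z=(x-\mu)/\sigma$.
\begin{itemize}
\item[(a)] $\sigma=O(N)$ and $N\,\pr(X=x)=f((x-\mu)/N)+o(1)$, where $f$ is a continuous density with characteristic function $\lim_NF(Tg,T)$.
\item[(b)] $\sigma/N\to\infty$, $D\to\infty$ uniformly on compact subsets of $\R\setminus\{0\}$, and
\[
\sigma\,\pr(X=x)=\phi(z)+o(1).
\]
\item[(c)] $\sigma/N\to\infty$, and there are $\tau_N\to\tau>0$ such that $D(\tau_N)=O(1)$ and $D\to\infty$ uniformly on compact subsets of $\R\setminus\tau\Z$. We have $\tau_NS\equiv\kappa_N+\sum_i\tilde g_{i\Pi(i)}\pmod{2\pi}$ for constants $\kappa_N$ and centered matrices $\tilde g$ with bounded entries and $\|\tilde g\|^2=O(N)$, and
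\[
\sigma\,\pr(X=x)=f\Big(z,\ \frac{\tau_N(x-\mu)}{N}-\kappa_N\Big)+o(1),
\]
where the function
\[
f(z,\theta)=\frac1{2\pi}\sum_{m\in\Z}\int_\R e^{-\ii yz-\ii m\theta}\lim_NF(yg/s+m\tilde g,\,m\tau)\,dy
\]
is continuous and strictly positive. Its mean over a period in $\theta$ is $\phi(z)$.
\end{itemize}
If, instead of (C2), $H$ is only $\varepsilon$-far from the empty and complete graphs, the same holds with $\pr(X=x)$ replaced by $\frac12\pr(X\in\{x,x+1\})$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (C1), (C2) and $\sigma/N\to\infty$.
\begin{itemize}
\item[(i)] For fixed $M$ and large $N$, $\pr(X=x)\asymp1/\sigma$ at all integers $x$ with $|x-\mu|\le M\sigma$.
\item[(ii)] We have $\sup_x|\sigma\,\pr(X=x)-\phi(z)|\to0$ if and only if $\ep e^{\ii TS}\to0$ uniformly on compact subsets of $(0,\infty)$.
\item[(iii)] If $\ell=0$ and \eqref{eq:daniels} holds, there is $c>0$ such that, for large $N$, $X$ takes every integer value in $[\mu-cN^2,\mu+cN^2]$.
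\end{itemize}
\end{corollary}

\begin{theorem}\label{thm:real}
Let $A,B$ be real symmetric matrices with zero diagonal and entries in $[-1,1]$, and let $\ell$ be real with $|\ell_{ik}|\le N$. Let $\lambda_j$ be the eigenvalues of $A^*$ in order of decreasing modulus. Suppose that
\[
\liminf N^{-2}\sum_{j>K}\lambda_j^2>0\quad\text{for every }K,\qquad \liminf N^{-2}\|B^*\|^2>0 .
\]
Let $N^{\alpha}\le\nu=o(N)$ for some fixed $\alpha>0$. Then alternatives (a)--(c) of Theorem~\ref{thm:llt} and parts (i) and (ii) of Corollary~\ref{cor} hold for $x\in\R$, with $\pr(X=x)$ replaced by $\nu^{-1}\pr(x<X\le x+\nu)$.
\end{theorem}

We look at a few cases with $\ell=0$ before giving the proofs. Condition (C1) holds whenever $G$ converges to a graphon that is not a $\{0,1\}$-valued step function. Condition (C2) holds for a clique on a fixed proportion of the vertices.

Under \eqref{eq:daniels}, suppose that the empirical law of $\deg(i)/N$ has a non-lattice limit for one of the graphs. Then $D/N$ stays away from zero on compact subsets of $(0,\infty)$, so we are in case (b). For an instance of (c), place half of the vertices evenly on a circle, join those within a right angle of each other to form $G$, and leave the rest isolated. Let $H$ be a clique on half of the vertices. Then $S$ lives on a progression whose step has order one. By Corollary~\ref{cor}(ii), the periodic factor is present although Theorem~\ref{thm:zc} applies.

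The conditions cannot simply be dropped. If $G$ and $H$ are both cliques on half of the vertices, then $X=\binom Y2$ with $Y$ hypergeometric. Its largest atom has order $N^{-1/2}$, while $\sigma\asymp N^{3/2}$. If $H$ is complete bipartite and all degrees of $G$ are even, then $X$ is always even.

\medskip
In the proofs $N$ is large and $c,C$ are positive constants that do not depend on $N$. We use three standard facts.
\begin{itemize}
\item If a function of $\Pi$ changes by at most $b$ under any transposition, it deviates from its mean by more than $x$ with probability at most $2e^{-cx^2/(Nb^2)}$ (Azuma's inequality).
\item A polynomial $P$ of degree $k$ in independent signs satisfies $\ep|P|^q\le C_{k,q}(\ep|P|^2)^{q/2}$ (Bonami's inequality).
\item If $w$ is centered, $\max|w_{ik}|\to0$ and $\|w\|^2/N\to b^2$, then $\sum w_{i\Pi(i)}$ tends in law to $N(0,b^2)$ \citep{hoeffding}.
\end{itemize}

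\subsection*{Reduction to independent signs}

Let $n=\lfloor N/2\rfloor$. Take independent uniform orderings $i_1,i_1',i_2,i_2',\dots$ and $k_1,k_1',k_2,k_2',\dots$ of $\{1,\dots,N\}$, and call $(i_r,i'_r,k_r,k'_r)$ the $r$th \emph{switch}. Given independent uniform signs $\xi_1,\dots,\xi_n$, let $\Pi$ send $(i_r,i_r')$ to $(k_r,k_r')$ if $\xi_r=1$ and to $(k_r',k_r)$ otherwise. For odd $N$, match the two leftover indices. Then $\Pi$ is uniform, and given the switches
\[
X=\text{const}+d^\top\xi+\tfrac18\xi^\top h\xi .
\]
Here $h_{rr}=0$, and for $r\ne l$
\[
h_{rl}=\Delta a_{rl}\,\Delta b_{rl},\qquad \Delta a_{rl}=a_{i_ri_l}-a_{i_ri'_l}-a_{i'_ri_l}+a_{i'_ri'_l},
\]
with $\Delta b_{rl}$ formed likewise from the $k$'s. The entries of $h$ are bounded integers. A transposition changes $X$ by $O(N)$, so $|d_r|\le CN$. Moreover
\begin{equation}\label{eq:d}
d_r=\tfrac N2\Delta g_r+d_r^*,\qquad \Delta g_r=g_{i_rk_r}-g_{i_rk'_r}-g_{i'_rk_r}+g_{i'_rk'_r},\qquad \ep\|d^*\|^2\le CN^2 .
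\end{equation}
The last bound follows from Parseval's identity, since $d^*$ is the vector of linear coefficients of $NQ$.

The joint law of two switches is at most $1+C/N$ times the product of their laws. Hence, if $\Sigma$ is the sum over the switches of a nonnegative function bounded by a constant, then $\operatorname{Var}\Sigma\le C\ep\Sigma$ and
\begin{equation}\label{eq:cheb}
\pr(\Sigma\le\tfrac12\ep\Sigma)\le C/\ep\Sigma .
\end{equation}
Since $\ep\sum_r(\Delta g_r)^2\asymp s^2$, \eqref{eq:d} and \eqref{eq:cheb} give $\pr(\|d\|\le cNs)\le C/s^2$. Therefore
\begin{equation}\label{eq:invd}
\ep\frac1{N+\|d\|}\le\frac{C}{N(1+s)}\le\frac C\sigma .
\end{equation}
We write $\psi(t)$ for the conditional expectation of $e^{\ii tX}$ given the switches. We split $\{1,\dots,n\}$ into two nearly equal halves $I$ and $J$.

\begin{lemma}\label{lem:rank}
Fix $R\ge1$ and a prime $p$. Let $G$ be $\varepsilon$-far from the $2^{4R}$-step graphs, and let $H$ be $\varepsilon$-far from the empty and complete graphs. There is $\beta\in\{1,2\}$, with $\beta=1$ under (C2), for which the following holds. Call an $R\times R$ matrix \emph{good} if it is $\beta$ times an integer matrix invertible modulo $p$. Outside an event of probability $e^{-cN}$, a fraction at least $c$ of the ordered $R\times R$ submatrices of $(h_{rl})_{r\in I,l\in J}$ are good.
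\end{lemma}

\begin{proof}
The fraction changes by $O(1/N)$ under a transposition of either ordering, so it is enough to bound its mean from below. At a cost of $O(1/N)$ we may sample all indices independently. The matrices $\Delta a$ and $\Delta b$ are independent, and we treat them separately.

Put $\delta=\varepsilon^2/24$. An entry of $\Delta b$ is symmetrically distributed. If it is odd with probability at least $\delta$, take $\beta=1$. Otherwise we can fix two of its four indices so that $b_{kl}\equiv x_k+y_l\pmod2$ for all but $\delta N^2$ pairs. By the symmetry of $B$, $x_l+y_l$ is constant modulo $2$ outside $2\delta N$ vertices. Hence $b_{kl}\equiv x_k+x_l+\text{const}$ for all but $3\delta N^2$ pairs. This is impossible under (C2). In general it shows that the two classes defined by $x$ have sizes with product at least $\varepsilon N^2/2$. An entry of $\Delta b$ then equals $\pm2$ with probability at least $\varepsilon^2-12\delta$, and we take $\beta=2$. In either case an entry equals $\beta$ with probability at least $c$. By two applications of Jensen's inequality, all $R^2$ entries equal $\beta$ with probability at least $c^{R^2}$.

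Now put $K=2^{4R}$ and $\varepsilon'=\varepsilon/16$. Given fewer than $K$ rows of $A$, at least $\varepsilon'N$ rows differ from each of them in at least $\varepsilon'N$ places. Otherwise, classify the vertices by the nearest given row, and let $E$ be the projection that averages over classes. Then $\|A-EA\|^2\le2\varepsilon'N^2$, and so $\|A-EAE\|^2\le4\varepsilon'N^2$ by symmetry. Rounding $EAE$ gives a $K$-step graph within $8\varepsilon'N^2$ edges of $G$, a contradiction.

It follows that, with probability at least $c$, a random $K\times K^2$ submatrix of $A$ has distinct rows. A $0$--$1$ matrix of rank $k$ over any field has at most $2^k$ distinct rows, so this submatrix has rank at least $4R$ modulo $p$. Pair up $4R$ independent rows and take differences. In the resulting matrix of rank $2R$, pair up $2R$ independent columns and take differences. Then keep $R$ independent rows. This produces a matrix of the form $\Delta a$ that is invertible modulo $p$. There are boundedly many possible choices of pairs, and each succeeds with the same probability. That probability is therefore at least $c$.
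\end{proof}

\subsection*{Height and width of the peaks}

Put $L(t)=\min_{q\ge1}\{q+N\dist(qt/2\pi,\Z)\}$, the minimum being over integers.

\begin{lemma}\label{lem:height}
Outside the exceptional event of Lemma~\ref{lem:rank}, and whatever the vector $d$:
\begin{itemize}
\item[(i)] $|\psi(t)|\le CL(t)^{-R/4}$ for all $t$;
\item[(ii)] if $j/q$ is a fixed reduced fraction and $p$ divides $q/\gcd(q,\beta)$, then $|\psi(t)|^4\le p^{-R}+o(1)$ uniformly for $t=2\pi j/q+O(1/N)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$, and put $\eta_l=(\xi_l-\xi_l')/2$. Its characteristic function is $\cos^2(x/2)$. Two applications of the Cauchy--Schwarz inequality give
\[
|\psi(t)|^4\le\Big(\ep\prod_{r\in I}\Big|\cos\Big(\frac t2\sum_{l\in J}h_{rl}\eta_l\Big)\Big|\Big)^2\le\ep\prod_{r\in I}\cos^2\Big(\frac t2\sum_{l\in J}h_{rl}\eta_l\Big).
\]
A greedy choice gives $n_1\asymp N$ disjoint $R$-tuples of rows, each of which forms a good matrix with each of $n_1$ disjoint $R$-tuples of columns (depending on the row tuple). Drop the other rows and apply H\"older's inequality. For one of these row tuples $I_0$, the right side is at most
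\[
\ep\prod_{r\in I_0}\cos^{2n_1}\Big(\frac t2\sum_{l\in J}h_{rl}\eta_l\Big)=\ep\prod_{l\in J}\cos^2\Big(\frac t2\sum_{r\in I_0}h_{rl}U_r\Big),
\]
where the $U_r$ are independent sums of $n_1$ independent copies of $\eta_l$. Repeating the step on the columns gives a good matrix $h_1$ with
\begin{equation}\label{eq:theta}
|\psi(t)|^4\le\ep\exp\{-cN\dist(th_1U/2\pi,\Z^R)^2\}.
\end{equation}
We also have $\pr(U_1=y)\le CN^{-1/2}e^{-cy^2/N}$.

For (i), let $\alpha=t\det(h_1)/2\pi$, where $1\le|\det h_1|\le C$. Multiplying by the adjugate of $h_1$ shows that $\dist(\alpha U,\Z^R)\le C\dist(th_1U/2\pi,\Z^R)$. Thus
\[
|\psi(t)|^{4/R}\le CN^{-1/2}\sum_{y,k\in\Z}\exp\{-c[y^2/N+N(\alpha y-k)^2]\}.
\]
This is a Gaussian sum over a planar lattice of determinant one. Let $\lambda\le2$ be the length of its shortest nonzero vector. The lattice lies on lines $1/\lambda$ apart, with spacing $\lambda$ along each line, so the sum is at most $C/\lambda$. The shortest vector has $y\ne0$, and the choice $q=|y\det h_1|$ gives $L(t)\le C\sqrt N\lambda$. This proves (i).

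For (ii), note that $U/N\to0$ in probability. Outside an event of probability $o(1)$, the distance in \eqref{eq:theta} is therefore at least $1/(2q)$ unless $U\equiv0\pmod p$. The latter event has probability $p^{-R}+o(1)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $P$ be a multilinear quadratic form in at most $N$ independent signs $\xi_r$, with coefficients bounded by $\Lambda/N$. For any real vector $\omega$,
\[
|\ep\exp(\ii\omega^\top\xi+\ii P)|\le C_\Lambda(1+\Sigma)^{-4},\qquad \Sigma=\sum_r\sin^2\omega_r .
\]
\end{lemma}

\begin{proof}
Assume $\Sigma\ge1$. By taking the largest terms, choose a set $I_0$ of at most $2N/\sqrt\Sigma$ indices with $\sum_{I_0}\sin^2\omega_r\ge\sqrt\Sigma$. Let $P_1$ consist of the terms of $P$ that involve $I_0$. Then $\ep P_1^2\le C\Sigma^{-1/2}$, so $\ep P_1^{16}\le C\Sigma^{-4}$. We may therefore replace $e^{\ii P_1}$ by its Taylor polynomial of order $15$, which has degree at most $30$ in $\xi$ and bounded $L^2$ norm.

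Condition on the signs outside $I_0$. The part of degree at most $30$ of $\prod_{I_0}(\cos\omega_r+\ii\xi_r\sin\omega_r)$ has squared norm equal to the probability that independent Bernoulli variables with means $\sin^2\omega_r$, $r\in I_0$, sum to at most $30$. This is at most $e^{30-\sqrt\Sigma/2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:width}
For all switches and all $M\ge1$,
\[
\int_{\{|t|\le\pi,\ L(t)\le M\}}|\psi(t)|^{1/2}\,dt\le\frac{CM^4}{N+\|d\|}.
\]
\end{lemma}

\begin{proof}
The domain is covered by the arcs $|t-2\pi j/q|\le2\pi M/(qN)$ with $|j|\le q\le M$. Cut them into $O(M^3)$ closed intervals of length at most $c_1/(MN)$, where $c_1\le1$ is a small constant. Their total length is $O(M^2/N)$, which settles the case $\|d\|\le N$.

Let $t\pm\gamma$ lie in one interval, and write $t=2\pi j/q+\vartheta$. Put $\zeta=(\xi+\xi')/2$ and $\eta=(\xi-\xi')/2$. Apart from constants,
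\[
X(\xi)-X(\xi')=2d^\top\eta+\tfrac12\zeta^\top h\eta,\qquad X(\xi)+X(\xi')=2d^\top\zeta+\tfrac14\zeta^\top h\zeta+\tfrac14\eta^\top h\eta .
\]
Given $\eta$, the vector $\zeta$ consists of independent signs on $O=\{r:\eta_r=0\}$ and vanishes elsewhere. Expanding $\psi(t+\gamma)\overline{\psi(t-\gamma)}$ gives
\[
|\psi(t+\gamma)\psi(t-\gamma)|\le\ep\,\Big|\ep\big[\exp(\ii\omega^\top\zeta+\tfrac{\ii\gamma}4\zeta^\top h\zeta)\mid\eta\big]\Big|,\qquad\omega=2\gamma d+\tfrac t2h\eta .
\]
The vector $h\eta$ has integer entries, and $|2\gamma d_r|\le\pi/(2q)$ if $c_1$ is small. Hence
\[
\dist(\omega_r,\pi\Z)\ge\dist\big(\omega_r,\tfrac\pi q\Z\big)\ge2|\gamma d_r|-\tfrac12|\vartheta(h\eta)_r| .
\]
Let $\rho=|\gamma|\,\|d\|$. By Hoeffding's inequality, $\sum_Od_r^2\ge\|d\|^2/4$ except with probability $e^{-c\|d\|^2/N^2}\le e^{-c\rho^2}$. Since $\ep\|h\eta\|^8\le CN^8$, we have $|\vartheta|\,\|h\eta\|\le\rho$ except with probability $C(M/\rho)^8$. When both bounds hold, $\sum_O\sin^2\omega_r\ge c\rho^2$. Lemma~\ref{lem:linear} now gives
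\begin{equation}\label{eq:product}
|\psi(t+\gamma)\psi(t-\gamma)|\le C(1+|\gamma|\,\|d\|/M)^{-8}.
\end{equation}
If $t^*$ maximizes $|\psi|$ on the interval, \eqref{eq:product} shows that $|\psi(t)|^{1/2}\le C(1+|t-t^*|\,\|d\|/M)^{-2}$ there. Each interval thus contributes at most $CM/\|d\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atom}]
Take $R=40$, $p=2$ and $K=2^{160}$. By Lemma~\ref{lem:height}(i), $|\psi|\le CL^{-5}|\psi|^{1/2}$ outside the exceptional event. Apply Lemma~\ref{lem:width} on the dyadic ranges of $L$ and average using \eqref{eq:invd}. For $M\ge1$ this gives
\begin{equation}\label{eq:L1}
\int_{\{|t|\le\pi,\ L(t)\ge M\}}|\ep e^{\ii tX}|\,dt\le\frac{C}{MN(1+s)}+Ce^{-cN}.
\end{equation}
Since $L\ge1$, the case $M=1$ and Fourier inversion prove the theorem.
\end{proof}

\subsection*{Shape of the peaks}

Let $Z$ be the centered matrix with entries $Z_{ik}=\sqrt N(1\{\Pi(i)=k\}-1/N)$. Then $Q=\frac12\langle Z,\cM Z\rangle$, and for centered $w$ we have $\sum w_{i\Pi(i)}=\langle\bar w,Z\rangle$ with $\bar w=w/\sqrt N$. Call a symmetric operator on matrices \emph{flat} if its range consists of centered matrices and its $N^4$ entries are $O(N^{-2})$. The rows of a flat operator have norm $O(1/N)$. The operator $\cM$ is flat.

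\begin{lemma}\label{lem:ibp}
Let $\cM$ be any real flat operator, and let $w$ be centered, with bounded entries and $\|w\|^2=O(N)$. Put $\Phi=\langle\bar w,Z\rangle+\frac T2\langle Z,\cM Z\rangle$, where $T=O(1)$. Let $V=V_0+\cK Z$, where $\cK$ is flat and $V_0$ is a fixed centered matrix with entries $O(1/N)$; both may be complex. Then
\begin{equation}\label{eq:ibp}
\ep\big[e^{\ii\Phi}\{\langle V,Z\rangle-\tr\cK-\ii\langle V,\bar w+T\cM Z\rangle\}\big]=O(N^{-1/5}).
\end{equation}
Moreover $\ep e^{\ii\Phi}=F(w,T)+o(1)$, and $|\Psi(w,T)|$ is bounded away from $0$ and $\infty$.
\end{lemma}

\begin{proof}
By Azuma's inequality, all entries of $V$ and $\cM Z$ are $O(N^{-0.9})$ outside an event whose probability is smaller than any power of $N$. Every quantity below is polynomially bounded, so we ignore this event.

Choose $i,k,l$ uniformly and independently, and let $j=\Pi^{-1}(k)$. If $i,j,l$ are distinct, change the values of $\Pi$ at $i,j,l$ to $k,\Pi(l),\Pi(i)$. Otherwise exchange its values at $i$ and $j$. The construction commutes with relabelling the values other than $k$. Hence, given $i$ and $k$, the new permutation is uniform among those sending $i$ to $k$. Writing $\partial$ for the resulting increment, we obtain
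\[
\ep[e^{\ii\Phi}\langle V,Z\rangle]=N^{3/2}\,\ep\,\partial(V_{ik}e^{\ii\Phi}).
\]
The changed entries of $Z$ lie among nine positions, each uniformly distributed. Therefore
\[
\partial V_{ik}=O(N^{-3/2}),\qquad \partial\Phi=\langle\bar w+T\cM Z,\partial Z\rangle+O(1/N),\qquad \ep(\partial\Phi)^2=O(N^{-0.8}).
\]
With $\Xi=N^{-1/2}\partial Z$, Taylor's formula gives
\[
\ep[e^{\ii\Phi}\langle V,Z\rangle]=N^2\,\ep\big[e^{\ii\Phi}\{(\cK\Xi)_{ik}+\ii V_{ik}\langle\bar w+T\cM Z,\Xi\rangle\}\big]+O(N^{-0.2}).
\]
When $i,j,l$ are distinct we have, in terms of the matrix units $E_{ik}$,
\[
\Xi=E_{ik}-E_{i\Pi(i)}+E_{l\Pi(i)}-E_{jk}+E_{j\Pi(l)}-E_{l\Pi(l)} .
\]
Using this expression in all cases costs $O(N^{-0.4})$, since the other cases have probability $O(1/N)$ and the braces are $O(N^{-1.4})$. Given $\Pi$ and $l$, each of the last five terms depends on at most one of $i$ and $k$. Its contribution vanishes on averaging over the other index, because $V$ and the range of $\cK$ are centered. The term $E_{ik}$ gives \eqref{eq:ibp}.

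Now let $\cR=(1-\ii T\cM)^{-1}$, which has operator norm at most one. The choices $\cK=\cM\cR=\cM+\ii T\cM\cR\cM$ and $V_0=\ii\cM\cR^2\bar w$ satisfy the assumptions. With them \eqref{eq:ibp} becomes
\[
\frac{d}{dT}\ep e^{\ii\Phi}=\frac\ii2\{\tr(\cM\cR)-\langle\bar w,\cM\cR^2\bar w\rangle\}\,\ep e^{\ii\Phi}+O(N^{-1/5}).
\]
The coefficient is bounded and equals $\frac d{dT}\log\Psi(w,T)$. Integrating from $T=0$ proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt}]
Let $\chi(T)=\ep e^{\ii T(S+Q)}$, so that
\begin{equation}\label{eq:inv}
N\,\pr(X=x)=\frac1{2\pi}\int_{-\pi N}^{\pi N}\chi(T)e^{-\ii T(x-\mu)/N}\,dT .
\end{equation}
By \eqref{eq:L1}, $(1+s)\int_{-\pi N}^{\pi N}|\chi|\le C$.

\emph{High frequencies.} We claim that
\begin{equation}\label{eq:tail}
\lim_{\Lambda\to\infty}\limsup_N\ (1+s)\int_{\Lambda<|T|\le\pi N}|\chi(T)|\,dT=0 .
\end{equation}
Put $t=T/N$ and $M=\Lambda/2\pi$. The range $L(t)\ge M$ contributes $O(1/M)+o(1)$ by \eqref{eq:L1}. Every other $t$ in the domain is within $\Lambda/N$ of some $2\pi j/q$ with $j/q$ reduced and $2\le q\le M$. Under (C2) we have $\beta=1$, and by (C1) we may use Lemma~\ref{lem:height}(ii) with any $R$ and each prime $p\le M$. By Lemma~\ref{lem:width} and \eqref{eq:invd}, these $t$ contribute at most $CM^42^{-R/8}+o(1)$, with $C$ independent of $R$. Letting $R\to\infty$ proves the claim.

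Without (C2), this argument can fail only at $q=2$. Averaging over $x$ and $x+1$ multiplies the integrand in \eqref{eq:inv} by $(1+e^{-\ii t})/2$. This factor is $O(1/N)$ on the arcs with $q=2$ and is $1+O(1/N)$ for $|T|\le\Lambda$. The rest of the proof is then unchanged.

If $s$ is bounded along a subsequence, pass to one on which $S+Q$ converges in law. Then (a) follows from \eqref{eq:inv}, \eqref{eq:tail} and Lemma~\ref{lem:ibp}. From now on $s\to\infty$, so that $\sigma\sim Ns$.

\emph{Location of the remaining peaks.} The function $\sqrt D$ is even and subadditive, by Minkowski's inequality. Since $g$ is bounded, $D(T)\asymp s^2T^2$ for $|T|\le T_0$, where $T_0>0$ is a constant. For $|T|\le\Lambda$ we have
\begin{equation}\label{eq:D}
|\chi(T)|+|\ep e^{\ii TS}|\le C_\Lambda/(1+D(T)).
\end{equation}
Indeed, \eqref{eq:d} and \eqref{eq:cheb} show that $\sum_r\sin^2(T\Delta g_r/2)$ and $\sum_r\sin^2(Td_r/N)$ both exceed $cD(T)$ except with probability $C_\Lambda/D(T)$, and Lemma~\ref{lem:linear} applies.

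If $T^*$ minimizes $D$ on an interval of length at most $T_0$, then $2\sqrt{D(T)}\ge\sqrt{D(T-T^*)}\ge cs|T-T^*|$ there. On such an interval inside $[-\Lambda,\Lambda]$ we thus have
\begin{equation}\label{eq:interval}
s\int|\chi|\le C_\Lambda(1+\min D)^{-1/2}.
\end{equation}
The limits of convergent sequences $T_N$ with $D(T_N)=O(1)$ form a subgroup of $\R$ with no point in $(0,T_0)$. Passing to a subsequence can only enlarge this group, and a strictly increasing chain of such groups is finite. So we may assume that no further subsequence enlarges it. The group is $\{0\}$ or $\tau\Z$ with $\tau\ge T_0$, and $D\to\infty$ uniformly on compact sets disjoint from it.

Suppose that the group is $\{0\}$. By \eqref{eq:tail} and \eqref{eq:interval}, only $|T|\le T_0$ matters in \eqref{eq:inv}. There $\chi(yN/\sigma)$ tends to $e^{-y^2/2}$ by Hoeffding's theorem, and it is dominated by $C/(1+y^2)$ by \eqref{eq:D}. This gives (b).

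\emph{The periodic case.} Otherwise take $\tau_N\to\tau$ with $D(\tau_N)=O(1)$. Reduce the numbers $\tau_N(g_{ik}-g_{ik'}-g_{i'k}+g_{i'k'})$ modulo $2\pi$ into $[-\pi,\pi]$. By averaging, there are $i',k'$ for which the resulting matrix, indexed by $(i,k)$, has squared norm $O(N)$. Its centering is the required $\tilde g$, since terms depending only on $i$ or only on $k$ add a constant to a linear permutation statistic. Put
\[
W_N=S/s,\qquad Y_N=\sum_i\tilde g_{i\Pi(i)}+\tau Q,
\]
and pass to a subsequence on which $(W_N,Y_N)\to(W,Y)$ in law. Then $W$ is standard normal, and by Lemma~\ref{lem:ibp}
\[
e^{-\ii m\kappa_N}\chi(m\tau_N+yN/\sigma)\longrightarrow\ep e^{\ii yW+\ii mY}=\lim_NF(yg/s+m\tilde g,m\tau).
\]
By \eqref{eq:interval}, only the intervals $|T-m\tau_N|\le T_0/4$ matter within $[-\Lambda,\Lambda]$. On each of them, \eqref{eq:D} and subadditivity give the dominating function $C_m/(1+y^2)$. Fatou's lemma shows that $\sum_m\int|\ep e^{\ii yW+\ii mY}|\,dy<\infty$. Now \eqref{eq:inv} and \eqref{eq:tail} give the formula in (c). By Fourier inversion, $f$ is the continuous density of $(W,Y\bmod2\pi)$ with respect to $dz\,d\theta/2\pi$.

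\emph{Positivity.} Let $\gamma_1,\gamma_2,\dots$ be the eigenvalues of $\cM$ in order of decreasing modulus. Their sum is zero and the sum of their squares is bounded. We pass to further subsequences freely, which does not change $f$. A unit eigenvector whose eigenvalue stays away from zero is centered and has entries $O(1/N)$, because $\cM$ is flat.

Suppose first that $\gamma_3\to0$. For fixed $T\ge1$, Lemma~\ref{lem:height}(i) gives $\limsup|\ep e^{\ii TQ}|\le CT^{-10}$. Lemma~\ref{lem:ibp} gives $|\ep e^{\ii TQ}|=\prod_j(1+T^2\gamma_j^2)^{-1/4}+o(1)$. Hence $\sum_{j\ge3}\gamma_j^2$ stays away from zero. Let $\cM_0$ retain those of $\gamma_1,\gamma_2$ that have nonzero limits; it is flat. The ratio of the functions $\Psi$ for $\cM$ and $\cM_0$ tends to $\exp(\ii b_1T-b_2T^2)$, where $b_1$ is real, $b_2>0$, and neither depends on $w$. Apply Lemma~\ref{lem:ibp} to both operators. It follows that $(W,Y)$ has the law of some $(W,Y')$ with an independent nondegenerate normal variable added to $Y'$. Thus $f(z,\theta)\ge c\phi(z)$.

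Suppose next that $\gamma_3$ stays away from zero. Two of $\gamma_1,\gamma_2,\gamma_3$ have the same sign. In the span of their eigenvectors choose a unit matrix $e$ orthogonal to $g$. We may assume that $\frac\tau2\langle e,\cM e\rangle\to b\ne0$. Write $Z=\zeta e+Z^\perp$ with $\zeta=\langle e,Z\rangle$. Then
\[
Y_N=(b+o(1))\zeta^2+\zeta Y^{(1)}+Y^{(2)},
\]
where $W_N$ and $Y^{(1)}$ are affine in $Z^\perp$, and $Y^{(2)}$ is quadratic in $Z^\perp$ with a flat operator. Take $\Phi$ to be $\lambda\zeta$ plus any linear combination of $W_N,Y^{(1)},Y^{(2)}$. Then \eqref{eq:ibp} with $V=e$ gives $\frac d{d\lambda}\ep e^{\ii\Phi}=-\lambda\ep e^{\ii\Phi}+o(1)$. In the limit, therefore, $\zeta$ is standard normal and independent of $(W,Y^{(1)},Y^{(2)})$.

For $y$ in a bounded set, the density of $b\zeta^2+y\zeta$ modulo $2\pi$ has a positive lower bound. Hence $f(z,\theta)\ge c_M\phi(z)\pr(|Y^{(1)}|\le M\mid W=z)$ almost everywhere, for every $M$. The pair $(W,Y^{(1)})$ is Gaussian by Hoeffding's theorem. On any bounded set of $z$ the right side is thus bounded away from zero once $M$ is large. Since $f$ is continuous, it is positive everywhere.
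\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
It is enough to prove (i) and (ii) along subsequences of types (b) and (c). Part (i) follows because $\phi$ and $f$ are continuous and positive.

In case (b) both statements in (ii) hold, the second by \eqref{eq:D}. In case (c) the points $(z,\theta\bmod2\pi)$ at which $f$ is evaluated become dense. So the normal approximation holds if and only if $f(z,\theta)\equiv\phi(z)$, that is, $F(yg/s+m\tilde g,m\tau)\to0$ for all $y$ and all $m\ne0$. Since $|\Psi|\asymp1$, this says that $\ep e^{\ii(m\tau_N+y/s)S}\to0$ for all such $y$ and $m$. These functions of $y$ are equicontinuous, so by \eqref{eq:D} this is equivalent to the condition in (ii).

For (iii), the vectors $u$ and $v$ are bounded, sum to zero, and have squared norm of order $N$. So for some $c_0>0$, each of the conditions $u_i\ge c_0$, $v_k\ge c_0$ and $v_k\le-c_0$ holds at $c_0N$ or more vertices. Fix a small $\delta>0$ and put $c=c_0^2\delta/2$. Suppose that an integer $x\in[\mu,\mu+cN^2]$ is missed along a subsequence. The case $x<\mu$ is the same, using the vertices with $v_k\le-c_0$.

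Take three disjoint sets of $\lfloor\delta N\rfloor$ vertices with $u_i\ge c_0$. Along a further subsequence, deleting one of these sets from $G$ preserves (C1). Otherwise all three deletions would be within $o(N^2)$ edges of step graphs along a common subsequence. Every pair of vertices avoids one of the three sets, so the same would hold for $G$.

Fix the values of $\Pi$ on this set one at a time, at distinct vertices with $v_k\ge c_0$. Let $\mu_j$ be the conditional mean of $X$ after $j$ steps. Coupling by a transposition gives $|\mu_{j+1}-\mu_j|\le CN$. Since $g$, $A^*$ and $B^*$ are centered and bounded, $\mu_j\ge\mu+(N-2)c_0^2j-Cj^2$. For small $\delta$, some $j\le\delta N$ therefore has $|\mu_j-x|\le CN$.

Given these $j$ values, $X$ is an integer constant plus a statistic of the same form on $N-j$ vertices. Conditions (C1) and (C2) persist if $\delta$ is small. The new matrix $g$ has entries $u_iv_k+O(\delta)$, so the new standard deviation has order $N^{3/2}$. By (i) the value $x$ is attained, a contradiction.
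\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Now call an $R\times R$ matrix good if its determinant has modulus at least a suitable $c_R>0$. The conclusion of Lemma~\ref{lem:rank} remains true. Indeed, for distinct indices $\Delta a$ may be computed from $A^*$. As a kernel on uniformly random pairs of indices, $\Delta a^*$ has singular values $s_j=2|\lambda_j|/N$. For independent pairs the Cauchy--Binet formula gives
\[
\ep(\det\Delta a^*)^2=(R!)^2\sum_{j_1<\dots<j_R}s_{j_1}^2\cdots s_{j_R}^2\ge\Big(\sum_{j\ge R}s_j^2\Big)^R .
\]
The determinant is bounded, so its modulus exceeds $c$ with probability at least $c$. The same formula with $R=1$ shows that an entry of $\Delta b$ exceeds $c$ in modulus with probability at least $c$. By pigeonhole and Jensen's inequality, with probability bounded below all $R^2$ entries of $\Delta b$ lie in one interval, as short as we wish and away from zero. The entrywise product is then good. Concentration follows as before.

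Thus \eqref{eq:theta} holds, and
\[
|\psi(t)|^4\le CN^{-R/2}\sum_{y,k\in\Z^R}\exp\{-c\|y\|^2/N-cN\|th_1y-2\pi k\|^2\}.
\]
The exponent is at most $-cN\|th_1y-2\pi k\|^2-c\|k\|^2/(1+Nt^2)$, with a smaller $c$. Summing first over $y$ and then over $k$ gives
\[
|\psi(t)|^4\le CN^{-R/2}\Big(1+\frac1{\sqrt N|t|}\Big)^R(1+\sqrt N|t|)^R\le C\Big(|t|+\frac1{N|t|}\Big)^R .
\]
For $R$ large this yields $|\psi(t)|\le C\{(N|t|)^{-10}+N^{-10}\}$ on $|t|\le N^{-\alpha/2}$. The proof of Lemma~\ref{lem:width} uses no integrality on the arc around zero. Hence \eqref{eq:tail} and the bound $(1+s)\int|\chi|\le C$ hold with the integrals restricted to $|T|\le N^{1-\alpha/2}$.

Let $\varrho$ be continuous and integrable, with compactly supported Fourier transform $\hat\varrho$. Then $N\nu^{-1}\ep\varrho((X-x)/\nu)$ is given by the integral in \eqref{eq:inv} with the extra factor $\hat\varrho(\nu T/N)$. This factor is bounded, vanishes for $|T|>N^{1-\alpha/2}$, and tends to $\int\varrho$ uniformly for bounded $T$. The remaining parts of the proofs of Theorem~\ref{thm:llt} and Corollary~\ref{cor}(i),(ii) apply unchanged. Finally, the indicator of $(0,1]$ lies between two such functions whose integrals are arbitrarily close, for instance the Beurling--Selberg functions.
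\end{proof}

\end{document}
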